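# Multisecant Quasi-Newton Methods with Constraints: The Exact Chebyshev Rate on Composite Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Scieur, Liu, Pumir and Boumal proved that full-memory multisecant quasi-Newton (qN) methods with unit steps minimize a quadratic at the rate of conjugate gradients and terminate in $d+1$ steps. Their argument needs a Krylov structure, which a constraint or a nonsmooth regularizer destroys. We construct a symmetric positive definite multisecant update that keeps both conclusions when any closed convex function, or any maximal monotone operator, is added to the problem. The rate holds for every memory size, with explicit constants. The bound on the distance to the solution equals, at every iteration, the lower bound for unconstrained quadratics. On ill-conditioned problems, this halves the number of gradient evaluations guaranteed by the best general-purpose proximal methods. We also show that the classical multisecant updates, with their usual initialization, do not attain this rate.

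## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d} F(x)=f(x)+\psi(x),\qquad f(x)=\tfrac12x^TQx-b^Tx,$$

where $Q$ is symmetric, $\mu I\preceq Q\preceq LI$ with $0<\mu<L$, and $\psi$ is proper, closed and convex. The function $\psi$ is known, while $f$ is accessed through its gradient. Examples include strongly convex quadratic programs and the elastic net. More generally, given a maximal monotone operator $\mathcal A$, we look for the unique solution $x_\star$ of

$$0\in\nabla f(x)+\mathcal A(x).\tag{1}$$

The composite problem is the case $\mathcal A=\partial\psi$.

A qN method with unit steps replaces $Q$ by an estimate $B_k$ and solves

$$0\in\nabla f(x_k)+B_k(x_{k+1}-x_k)+\mathcal A(x_{k+1}).\tag{2}$$

For $\mathcal A=0$ this is $x_{k+1}=x_k-B_k^{-1}\nabla f(x_k)$. The method is *multisecant with full memory* if

$$B_k(x_j-x_{j-1})=\nabla f(x_j)-\nabla f(x_{j-1}),\qquad j=1,\dots,k.$$

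Theorem 1 of Scieur et al. (2021) concerns such methods for $\mathcal A=0$, when the steps lie in the span of the past, possibly preconditioned, gradients. It states that $x_k=x_\star$ for $k\ge d+1$ and that

$$\|\nabla f(x_k)\|\le O(\rho^k)\,\|\nabla f(x_0)\|,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\kappa=\frac L\mu.\tag{3}$$

The proof assumes linearly independent secants, and its constant contains the factor $\|I-B_k^{-1}Q\|$.

That proof writes the error as a polynomial in $Q$ applied to $x_0-x_\star$, which is no longer possible when $\mathcal A$ is nonlinear. We show that the conclusions nevertheless hold for every problem (1), provided that the update is chosen suitably.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=x^TQx$, and $\dagger$ denotes the Moore–Penrose inverse. Our $\kappa$ is the reciprocal of the one in Scieur et al. (2021). We set

$$t=\log(1/\rho),\qquad T_k=\cosh(kt),\qquad R=\|x_0-x_\star\|.$$

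Thus $T_k$ is the value of the $k$-th Chebyshev polynomial at $(L+\mu)/(L-\mu)$, and $1/T_k\le2\rho^k$. For $c>0$, the resolvent $J_c=(I+\mathcal A/c)^{-1}$ is nonexpansive. It is the proximal map of $\psi/c$ when $\mathcal A=\partial\psi$.

At iteration $k$, a block of $m\ge0$ secants is a pair

$$\Delta X=[x_0,\dots,x_k]\,C,\qquad\Delta G=[\nabla f(x_0),\dots,\nabla f(x_k)]\,C,$$

where $C\in\mathbb R^{(k+1)\times m}$ has any rank and $\mathbf 1^TC=0$. Hence $\Delta G=Q\Delta X$.

### 1.2 Related work

#### 1.2.1 Unconstrained problems

Symmetric multisecant updates were studied by Schnabel (1983), and an earlier form of (3) is in Scieur (2019). Full memory is now known to be unnecessary when $\mathcal A=0$. Wei et al. (2023) give short recurrences for Anderson mixing, and Ansari-Önnestam and Forsgren (2024) obtain finite termination without exact line search from curvature in at most two directions. Both rely on Krylov subspaces. For smooth non-quadratic functions, Mokhtari and Patitucci (2026) combine the rate of accelerated gradient descent with superlinear convergence.

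On quadratics, the Chebyshev iteration reduces the error by the factor $1/T_k$ (Golub and Varga, 1961). No deterministic method does better in high dimension (Nemirovski, 1992).

#### 1.2.2 Composite problems

Proximal qN methods are analyzed by Lee et al. (2014), Becker et al. (2019) and Wang et al. (2024). Their rates are unaccelerated, local, or dependent on the dimension. Acceleration by momentum is available for composite minimization (Nesterov, 2013) and for variational inequalities (Chen et al., 2017).

For general smooth strongly convex $f$, the best contraction factor for the distance is $1-1/\sqrt\kappa$. It is attained by Van Scoy et al. (2018) and Taylor and Drori (2023), and in the proximal setting by Upadhyaya et al. (2026). By the lower bound of Drori and Taylor (2022), no dimension-free guarantee valid for all such $f$ can reach $\rho\approx1-2/\sqrt\kappa$.

Peaceman–Rachford splitting (Lions and Mercier, 1979) does contract by $\rho$ (Giselsson and Boyd, 2017), but each iteration solves a linear system with a shift of $Q$. Krylov rates survive for special terms, such as a Euclidean ball constraint (Carmon and Duchi, 2018). For bound constraints, the conjugate gradient method of Dostál and Schöberl (2005) has a guaranteed factor $1-\Theta(1/\kappa)$. We know of no earlier method that attains $\rho$ globally, for every $\psi$, with one gradient per iteration.

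### 1.3 Contributions

These results leave the following question open.

> *Can a multisecant method with unit steps keep the rate of conjugate gradients, and finite termination, under arbitrary convex constraints?*

We prove that it can.

- We give a symmetric multisecant update with $\mu I\preceq B_k\preceq LI$ that needs no rank assumption (Proposition 1).
- We prove the rate $\rho^k$ on every problem (1) for every memory size, and termination in $d+1$ steps with full memory (Theorem 1). The distance bound $R/T_k$ is exactly minimax.
- We show that the choice of update matters. The classical updates initialized at $LI$ can be as slow as $(1-1/\sqrt\kappa)^k$ on composite problems, and can lose acceleration entirely on (1) (Proposition 3).
- We give a variant that proves (3) for problem (1) with the optimal factor $1/T_k$ (Theorem 2). Another variant needs neither $\mu$ nor $L$ and loses arbitrarily little in the rate (Corollary 1).

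**Organization of the paper.** Section 2 builds the method and states the main theorem. Section 3 presents the two variants, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Generalization to Composite Quadratics

### 2.1 Splitting the Secant Equations

Throughout, the index $i$ ranges over $\{1,2\}$. Define

$$\lambda_1=\mu,\qquad\lambda_2=L,\qquad W_1=\frac{LI-Q}{L-\mu},\qquad W_2=\frac{Q-\mu I}{L-\mu}.$$

Then

$$W_i\succeq0,\qquad\sum_iW_i=I,\qquad\sum_i\lambda_iW_i=Q.\tag{4}$$

The matrices $W_i$ are unknown, but $D_i=W_i\Delta X$ is a linear combination of $\Delta X$ and $\Delta G$. We can therefore form

$$\Pi_i=\Delta X(\Delta X^TD_i)^\dagger D_i^T,\qquad N_i=W_i\Pi_i=D_i(\Delta X^TD_i)^\dagger D_i^T.\tag{5}$$

Both are zero if $m=0$. The matrix $N_i$ is the part of $W_i$ revealed by the secants.

### 2.2 Symmetric Multisecant Update

We assign curvature $\lambda_i$ to the revealed part $N_i$, and a reference curvature $c_k$ to the rest:

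$$B_k=\mu N_1+LN_2+c_k(I-N_1-N_2),\qquad c_k=\sqrt{\mu L}\,\coth\big((k+1)t\big).\tag{6}$$

The sequence $c_k$ decreases from $c_0=(L+\mu)/2$ to $\sqrt{\mu L}$.

**Proposition 1.** *For every block of secants, $0\preceq N_i\preceq W_i$ and $(W_i-N_i)\Delta X=0$. Moreover,*

$$B_k=B_k^T,\qquad B_k\Delta X=\Delta G,\qquad\mu I\preceq B_k\preceq LI.$$

The update can also be written as

$$B_k=\frac{c_k-\mu}{L-\mu}B^++\frac{L-c_k}{L-\mu}B^-,\qquad B^+=LI-(L-\mu)N_1,\quad B^-=\mu I+(L-\mu)N_2.$$

Here $B^+$ and $B^-$ are the multisecant SR1 matrices started from $LI$ and $\mu I$. They satisfy $B^-\preceq Q\preceq B^+$, and they are the extremal extensions of the secant data in the sense of Krein (1947). These two matrices are classical. Our contribution is their weighting and its analysis.

### 2.3 Generalized qN Step

To treat all memory sizes at once, we keep two *anchors* $w_{1,k},w_{2,k}$ in the affine hull of $x_0,\dots,x_k$. They summarize the discarded history.

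---

**Algorithm 1: Symmetric multisecant method for (1)**

**Input:** $x_0$, $\mu$, $L$. Set $w_{1,0}=w_{2,0}=x_0$. For $k=0,1,\dots$:

1. Evaluate $\nabla f(x_k)$. Choose any block of secants and form (5) and (6).
2. Set $\hat g_k=\nabla f(x_k)+\sum_i(c_k-\lambda_i)(W_i-N_i)(x_k-w_{i,k})$.
3. Take the unit step defined by
$$0\in\hat g_k+B_k(x_{k+1}-x_k)+\mathcal A(x_{k+1}).$$
4. With $q_i=\Pi_i(x_{k+1}-w_{i,k})$ and $s_i=x_{k+1}-w_{i,k}-q_i$, set
$$w_{i,k+1}=x_{k+1}-\theta_is_i-\theta_i^2q_i,\qquad\theta_i=\frac{\lambda_i-c_k}{\lambda_i+c_k}.$$
5. Optionally, output
$$y_{k+1}=J_{c_k}\Big(x_k-\frac1{c_k}\Big[\nabla f(x_k)+\sum_i(c_k-\lambda_i)W_i(x_k-w_{i,k})\Big]\Big).$$

---

Step 3 has a unique solution by Minty's theorem, since $B_k\succ0$. Because $\nabla f$ is affine, the gradients at the anchors follow from the affine combinations in Step 4, and they give $W_i(x_k-w_{i,k})$. Hence $x_k$ and $y_k$ cost $k$ gradient evaluations.

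Three choices of secants are of particular interest.

- **Full memory.** The columns of $\Delta X$ span all past steps. Then $\hat g_k=\nabla f(x_k)$ by Proposition 1, and Step 3 is the plain qN step (2). The anchors are needed only for $y_k$.
- **Memory $m\ge2$.** Use $x_k-w_{1,k}$, $x_k-w_{2,k}$ and the last $m-2$ steps. Step 3 is again exactly (2).
- **No secants.** Then $B_k=c_kI$ and $x_k=y_k$. An iteration costs one gradient, one ordinary resolvent and $O(d)$ operations.

For $1\le m\le d$, forming the update costs $O(m^2d)$. Since $B_k-c_kI$ has rank at most $2m$, Step 3 reduces to an equation in at most $2m$ unknowns involving $J_{c_k}$, as in Becker et al. (2019). Solving it requires no gradient of $f$.

### 2.4 Rate of Convergence on Composite Quadratics

The role of the gradient in (3) is now played by the residual

$$r_{k+1}=\nabla f(x_{k+1})-\hat g_k-B_k(x_{k+1}-x_k)\ \in\ \nabla f(x_{k+1})+\mathcal A(x_{k+1}).\tag{7}$$

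**Theorem 1.** *Let $\mathcal A$ be maximal monotone and $\mu I\preceq Q\preceq LI$. Run Algorithm 1 from any $x_0$, with any block of secants at each iteration. Then, for all $k\ge1$,*

$$\|y_k-x_\star\|\le\frac R{T_k}\le2\rho^kR,\tag{8}$$

$$\|r_k\|\le\frac{LR}{T_k},\qquad\|x_k-x_\star\|_Q\le\frac{\sqrt L\,R}{T_k}.\tag{9}$$

*If $\mathcal A=\partial\psi$, then also*

$$F(x_k)-F(x_\star)\le\frac{LR^2}{2T_k^2}.\tag{10}$$

*With full memory, $x_k=x_\star$ for all $k\ge d+1$.*

The proof is in Appendix A. Every $r_0\in\nabla f(x_0)+\mathcal A(x_0)$ satisfies $\mu R\le\|r_0\|$, so (9) gives

$$\|r_k\|\le\frac{\kappa}{T_k}\|r_0\|\le2\kappa\rho^k\|r_0\|.\tag{11}$$

For $\mathcal A=0$ this is (3), with an explicit constant and without the assumptions of full memory and full rank. A preconditioner $\tilde H\succ0$ is handled by the substitution $x=\tilde H^{1/2}x'$, which preserves maximal monotonicity. The numbers $\mu,L$ then bound the spectrum of $\tilde HQ$.

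The idea behind the method is as follows. By (4), the map $x\mapsto(W_1^{1/2}x,W_2^{1/2}x)$ is an isometry that represents $Q$ as a compression of $\operatorname{diag}(\mu I,LI)$. This is a Naimark dilation. In the larger space, the linear solve of Peaceman–Rachford splitting becomes a division by two scalars. Secant information acts there by orthogonal projection in each block, and this preserves the contraction.

The next bound is classical (Nemirovski, 1992). Appendix B.1 proves it in the form that we use.

**Proposition 2.** *Let $k\ge1$, $d\ge2k+2$ and $\mathcal A=0$. For every deterministic method that outputs a point $z$ after $k$ gradient evaluations, there is a quadratic with $\mu I\preceq Q\preceq LI$ on which $\|z-x_\star\|\ge R/T_k>0$. There is also one on which $\|\nabla f(z)\|\ge\|\nabla f(x_0)\|/T_k>0$.*

Together with (8), this shows that the minimax relative distance for (1) is exactly $1/T_k$ when $d\ge2k+2$. In this worst-case sense, constraints cost no additional gradient evaluation. Since $t\ge2/\sqrt\kappa$, relative distance $\varepsilon$ is reached after $\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ gradients. The factor $1-1/\sqrt\kappa$ requires about $\sqrt\kappa\log(1/\varepsilon)$.

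### 2.5 The Classical Updates

The theorem of Scieur et al. (2021) covers a whole class of updates. This feature cannot carry over to (1).

When $Q=\lambda I$ and the reference matrix is $cI$, the full-memory multisecant Broyden, BFGS and SR1 updates all coincide with

$$B_k=\lambda P_k+c(I-P_k),\tag{12}$$

where $P_k$ is the orthogonal projector onto the span of the past steps. So do both symmetric updates of Scieur et al. (2021), in the limit of zero regularization.

**Proposition 3.** *Let $n\ge1$ and $d=n+1$. For the method (2), (12), there are instances with $Q=\lambda I$, $\lambda\in\{\mu,L\}$ and $R>0$, such that $\|x_k-x_\star\|\ge\varrho^kR$ for all $k\le n$, in each of the following cases.*

*(a) The number $c>0$ is arbitrary, $\mathcal A$ is maximal monotone, and $\varrho=\max_i|c-\lambda_i|/(c+\lambda_i)$.*

*(b) $c=L$, $\mathcal A=\partial\psi$ with $\psi$ convex and piecewise linear, and $\varrho=1-1/\sqrt\kappa$.*

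In case (a), $\varrho>\rho$ unless $c=\sqrt{\mu L}$, which is the limit of our $c_k$. The usual choice $c=L$ gives the unaccelerated factor $(\kappa-1)/(\kappa+1)$.

## 3 Two Variants

**Optimal constant for the residual.** If the number of iterations is fixed in advance, the factor $\kappa$ in (11) can be removed by using the $c_k$ in reverse order. Reversing time to pass to a gradient-norm guarantee is an idea that we take from Kim et al. (2023).

**Theorem 2.** *Fix $n\ge1$. Run $n$ iterations of Algorithm 1 with no secants and with $c_{n-1-k}$ in place of $c_k$. For $k\le n-2$, replace Step 4 by*

$$w_{i,k+1}=x_{k+1}-\frac{\lambda_i-c_{n-1-k}}{\lambda_i+c_{n-2-k}}\,(x_{k+1}-w_{i,k}).$$

*Then $\|r_n\|\le\|r_0\|/T_n$ for every $r_0\in\nabla f(x_0)+\mathcal A(x_0)$.*

By Proposition 2, this constant is also exactly minimax.

**Unknown $\mu$ and $L$.** Suppose that we know a residual $r_0$ at $x_0$ and one Rayleigh quotient $\bar\lambda$ of $Q$. A preliminary forward–backward step provides both, unless it starts at $x_\star$. Fix $\eta>0$ and list the guesses

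$$(\hat\mu,\hat L)=\big(\bar\lambda(1+\eta)^{-p},\ \bar\lambda(1+\eta)^{p'}\big),\qquad p,p'\in\{1,2,\dots\},$$

in order of nondecreasing $p+p'$. Run Algorithm 1 with the current guess. Abort the run if $B_k\succeq\hat\mu I$ fails, or if (11), computed with the guess, fails. Then restart with the next guess from the last iterate that satisfied (11).

**Corollary 1.** *Let $\kappa'=(1+\eta)^2\kappa$, $\rho'=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ and $K=(\log\kappa'/\log(1+\eta))^2$. After $k$ further gradient evaluations, the last accepted residual has norm at most*

$$(2\kappa')^K(\rho')^{k-K}\|r_0\|.$$

The prefactor is large, but it does not depend on $k$, $d$ or $\mathcal A$.

## 4 Discussion and Future Directions

Our bounds count gradient evaluations and assume exact arithmetic and exact solutions of Step 3. With $m>0$, that step is more expensive than an ordinary proximal step. We have not analyzed noisy gradients or inexact subproblems, and we report no experiments.

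Secants do not improve the worst case in high dimension, since $m=0$ is already minimax. Their proven benefit is termination. With full memory, the method reaches $x_\star$ as soon as its iterates become affinely dependent (Appendix A.5). In particular, if the iterates stay in a face of dimension $p$ from iteration $k_0$ on, then $x_{k_0+p+1}=x_\star$. It would be interesting to know whether secants also give adaptivity to clustered eigenvalues when $\mathcal A$ is nonlinear.

The quadratic assumption on $f$ cannot simply be dropped, because Drori and Taylor (2022) exclude the rate $\rho^k$ for general smooth strongly convex functions. We leave open the exact minimax function gap for $\mu=0$, and whether $\rho$ itself can be attained without knowing $\mu$ and $L$.

## Appendix A. Convergence Analysis on Composite Quadratics

### A.1 Setting

The algorithm commutes with translations, so we assume $x_\star=0$. Note that $\nabla f(0)$ need not vanish. Write $\langle a,a'\rangle_i=a^TW_ia'$ and $\|a\|_i^2=\langle a,a\rangle_i$. By (4),

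$$\sum_i\|a\|_i^2=\|a\|^2,\qquad\sum_i\lambda_i\|a\|_i^2=\|a\|_Q^2.$$

We use three elementary facts.

**Monotonicity.** If $r\in\nabla f(x)+\mathcal A(x)$ and $r'\in\nabla f(x')+\mathcal A(x')$, then

$$\langle r-r',x-x'\rangle\ge\|x-x'\|_Q^2.\tag{13}$$

In particular, $\langle r,x\rangle\ge\|x\|_Q^2$.

**Recombination.** If $M_i\succeq0$ and $M_1+M_2\preceq I$, then

$$\Big\|\sum_iM_ia_i\Big\|^2\le\sum_ia_i^TM_ia_i.\tag{14}$$

Indeed, for a unit vector $z$, the Cauchy–Schwarz inequality gives $\sum_iz^TM_ia_i\le(\sum_iz^TM_iz)^{1/2}(\sum_ia_i^TM_ia_i)^{1/2}$, and the first factor is at most one.

**The coefficients.** Let $\sigma_k=\sinh((k+1)t)/\sqrt{\mu L}$. Since $\tanh(t/2)=1/\sqrt\kappa$, we have $\mu=\sqrt{\mu L}\tanh(t/2)$ and $L=\sqrt{\mu L}\coth(t/2)$. The addition formulas give

$$\sigma_k(c_k\pm\mu)=\frac{\cosh((k+1\pm\frac12)t)}{\cosh(t/2)},\qquad\sigma_k(L\pm c_k)=\frac{\sinh((k+1\pm\frac12)t)}{\sinh(t/2)}.$$

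Therefore, for both values of $i$,

$$\sigma_0|\lambda_i-c_0|=1,\qquad\sigma_{k+1}|\lambda_i-c_{k+1}|=\sigma_k(\lambda_i+c_k),\qquad\sigma_kc_k=T_{k+1}.\tag{15}$$

### A.2 Proof of Proposition 1 and formula for the residual

Let $Z=W_i^{1/2}\Delta X$. Then

$$N_i=W_i^{1/2}\,Z(Z^TZ)^\dagger Z^T\,W_i^{1/2},$$

and the middle factor is the orthogonal projector onto the range of $Z$. Hence $0\preceq N_i\preceq W_i$ and $N_i\Delta X=W_i\Delta X$.

The matrices $N_1$, $N_2$ and $I-N_1-N_2$ are thus positive semidefinite and sum to $I$. As $c_k\in[\mu,L]$, formula (6) gives $\mu I\preceq B_k\preceq LI$.

Set $E_i=W_i-N_i$. By (4) and (6),

$$Q-B_k=\sum_i(\lambda_i-c_k)E_i.$$

Since $E_i\Delta X=0$, we get $B_k\Delta X=Q\Delta X=\Delta G$. ∎

Substituting the last display and the definition of $\hat g_k$ into (7) yields

$$r_{k+1}=\sum_i(\lambda_i-c_k)E_i(x_{k+1}-w_{i,k})=\sum_i(\lambda_i-c_k)W_is_i.\tag{16}$$

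The second equality uses $E_i=W_i(I-\Pi_i)$. Moreover, $q_i$ lies in the range of $\Delta X$, so

$$\langle q_i,s_i\rangle_i=q_i^TE_i(x_{k+1}-w_{i,k})=0.\tag{17}$$

### A.3 Contraction of the anchors

**Lemma 1.** *For every $k\ge0$,*

$$\sum_i(\lambda_i+c_k)^2\|w_{i,k+1}\|_i^2\le\sum_i(\lambda_i-c_k)^2\|w_{i,k}\|_i^2.$$

*Proof.* Write $x=x_{k+1}$ and $c=c_k$. We have

$$w_{i,k}=x-s_i-q_i,\qquad w_{i,k+1}=x-\theta_is_i-\theta_i^2q_i.$$

Expand both squares using (17). The terms in $\|s_i\|_i^2$ and $\langle x,q_i\rangle_i$ cancel in the following difference:

$$\|w_{i,k+1}\|_i^2-\theta_i^2\|w_{i,k}\|_i^2=(1-\theta_i^2)\|x\|_i^2-2\theta_i(1-\theta_i)\langle x,s_i\rangle_i-\theta_i^2(1-\theta_i^2)\|q_i\|_i^2.$$

The last term is nonpositive because $|\theta_i|<1$. Also,

$$(\lambda_i+c)^2(1-\theta_i^2)=4c\lambda_i,\qquad2(\lambda_i+c)^2\theta_i(1-\theta_i)=4c(\lambda_i-c).$$

Multiply the identity by $(\lambda_i+c)^2$ and sum over $i$. By (16), the left side of the lemma minus its right side is at most

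$$4c\sum_i\Big(\lambda_i\|x\|_i^2-(\lambda_i-c)\langle x,s_i\rangle_i\Big)=4c\big(\|x\|_Q^2-\langle r_{k+1},x\rangle\big).$$

This is nonpositive by (13). ∎

### A.4 Rate of convergence

Let

$$\Phi_k=\sigma_k^2\sum_i(\lambda_i-c_k)^2\|w_{i,k}\|_i^2.$$

By (15) and Lemma 1, $\Phi_0=R^2$ and $\Phi_{k+1}\le\Phi_k$. Fix $k\ge0$ and abbreviate $c=c_k$, $w_i=w_{i,k}$ and $G=R/T_{k+1}$. Since $\sigma_kc=T_{k+1}$,

$$\sum_i(\lambda_i-c)^2\|w_i\|_i^2\le c^2G^2.\tag{18}$$

**Proof of (8).** We have $\nabla f(x_k)=\nabla f(0)+Qx_k$ and $\sum_i(c-\lambda_i)W_i=cI-Q$. Step 5 therefore reads

$$y_{k+1}=J_c\Big(-\frac1c\nabla f(0)+\frac1c\sum_i(c-\lambda_i)W_iw_i\Big).$$

Equation (1) gives $0=J_c(-\nabla f(0)/c)$. Nonexpansiveness of $J_c$, (14) and (18) now give $\|y_{k+1}\|\le G$.

**Proof of (9).** Write $x=x_{k+1}$ and $r=r_{k+1}$, and set

$$\nu^2=\sum_ix^TE_ix,\qquad V=\sum_i\lambda_i\,x^TE_ix,$$

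with $\nu\ge0$. Since $0\preceq E_i\preceq W_i$, we have $V\le L\nu^2$ and $V\le\|x\|_Q^2$. For the same reason, (18) remains true with $w_i^TE_iw_i$ in place of $\|w_i\|_i^2$. By (16) and Cauchy–Schwarz,

$$\langle r,x\rangle=V-c\nu^2-\sum_i(\lambda_i-c)\,x^TE_iw_i\le V+c\nu(G-\nu).\tag{19}$$

By (13), $\langle r,x\rangle\ge\|x\|_Q^2\ge V$. Hence $\nu\le G$, and

$$\|x\|_Q^2\le L\nu^2+L\nu(G-\nu)\le LG^2.$$

Next, $\mu\le c\le(L+\mu)/2$ implies $|\lambda_i-c|\le L-c$. Apply (14), with $M_i=E_i$, to each of the two parts of (16):

$$\|r\|\le\Big\|\sum_i(\lambda_i-c)E_ix\Big\|+\Big\|\sum_i(\lambda_i-c)E_iw_i\Big\|\le(L-c)\nu+cG\le LG.$$

**Proof of (10).** The function $F-\frac12\|\cdot\|_Q^2$ is convex and $r\in\partial F(x)$. With (19), this gives

$$F(x)-F(0)\le\langle r,x\rangle-\tfrac12\|x\|_Q^2\le\tfrac12V+c\nu(G-\nu).$$

Since $c\nu\le\frac L2(G+\nu)$, the right side is at most $\frac L2\nu^2+\frac L2(G^2-\nu^2)=\frac L2G^2$.

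### A.5 Finite termination

This part adapts the standard argument for projected updates (Gay and Schnabel, 1978).

Assume full memory. The $d+2$ points $x_0,\dots,x_{d+1}$ are affinely dependent. So for some $k\le d$, the point $x_{k+1}$ lies in the affine hull of $x_0,\dots,x_k$. The anchors $w_{i,k}$ lie in this hull too, hence $x_{k+1}-w_{i,k}$ is in the range of $\Delta X$. By (16), $r_{k+1}=0$, that is, $x_{k+1}=x_\star$.

If $x_j=x_\star$, then $x_\star$ solves the next subproblem (2), so $x_{j+1}=x_\star$ by uniqueness. This completes the proof of Theorem 1. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Proposition 2

The Chebyshev polynomial of degree $k$, composed with $\lambda\mapsto(L+\mu-2\lambda)/(L-\mu)$, equals $T_k$ at zero. It equals $(-1)^j$ at points $\mu=\tau_0<\dots<\tau_k=L$.

Let $\ell_j$ be the Lagrange polynomials of these points. The sign of $\ell_j(0)$ is $(-1)^j$, so $\sum_j|\ell_j(0)|=T_k$. Let $Q_0=\operatorname{diag}(\tau_j)$, and let $a$ be the unit vector with entries $(|\ell_j(0)|/T_k)^{1/2}$. For every polynomial $p$ of degree at most $k$ with $p(0)=1$, Cauchy–Schwarz gives

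$$1=\sum_j\ell_j(0)p(\tau_j)\le T_k\|p(Q_0)a\|.\tag{20}$$

Take $b_0=Q_0a$ for the first claim and $b_0=a$ for the second. The vectors $b_0,\dots,Q_0^kb_0$ are independent. Change the orthonormal basis so that $e_1,\dots,e_j$ span the first $j$ of them, for every $j$.

Assume $x_0=0$. For a matrix $U=[u_1,\dots,u_{k+1}]$ with orthonormal columns, set

$$Q=\mu I+U(Q_0-\mu I)U^T,\qquad b=Ub_0.$$

Then $\mu I\preceq Q\preceq LI$ and $x_\star=UQ_0^{-1}b_0$.

Let $z_0,\dots,z_{k-1}$ be the queries and $z_k$ the output. Once $z_j$ is announced, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j,z_0,\dots,z_j$. This is possible because $d\ge2k+2$. Then $U^Tz_j\in\operatorname{span}(e_1,\dots,e_j)$, so

$$\nabla f(z_j)=\mu z_j+U\big[(Q_0-\mu I)U^Tz_j-b_0\big]$$

depends only on $z_j,u_1,\dots,u_{j+1}$. The construction is therefore consistent.

Finally, $U^Tz_k$ is a linear combination of $b_0,\dots,Q_0^{k-1}b_0$. For some $p$ as in (20), we thus have

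$$U^T(z_k-x_\star)=-p(Q_0)Q_0^{-1}b_0,\qquad U^T\nabla f(z_k)=-p(Q_0)b_0.$$

Both claims follow from (20), since $R=1$ in the first case and $\|\nabla f(x_0)\|=1$ in the second. ∎

### B.2 Proof of Proposition 3

Let $e_0,\dots,e_n$ be an orthonormal basis and $f(x)=\frac\lambda2\|x\|^2$. For $0<|\omega|<1$ and $0\le k\le n$, define

$$a_k=\sum_{j=k}^{n-1}\omega^je_j+\frac{\omega^n}{\sqrt{1-\omega^2}}\,e_n,\qquad\text{so that}\qquad\langle a_j,a_k\rangle=\frac{\omega^{2\max(j,k)}}{1-\omega^2}.$$

For $\beta>0$ and $0\le k<n$, let

$$\xi_k=a_k-\beta\omega^ke_k,\qquad v_k=c\beta\omega^ke_k-\lambda a_k.$$

Suppose that

$$0\in\mathcal A(0),\qquad v_k\in\mathcal A(\xi_k)\quad(0\le k<n).\tag{21}$$

Then $x_\star=0$. Start from $x_0=a_0$. We claim that, for $k\le n$, the affine hull of $x_0,\dots,x_k$ is $a_k+\operatorname{span}(e_0,\dots,e_{k-1})$.

This is clear for $k=0$. If it holds for some $k<n$, then (12) gives

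$$\nabla f(x_k)+B_k(\xi_k-x_k)=\lambda a_k-c\beta\omega^ke_k=-v_k.$$

Hence $x_{k+1}=\xi_k$, and the claim holds for $k+1$. Since $a_k$ is orthogonal to $e_0,\dots,e_{k-1}$, we obtain

$$\|x_k\|\ge\|a_k\|=|\omega|^kR.$$

It remains to arrange (21) with $|\omega|=\varrho$.

**Case (a).** Choose $\lambda\in\{\mu,L\}$ attaining $\varrho$, and set $\omega=(c-\lambda)/(c+\lambda)$ and $\beta=(c+\lambda)/(2c)$. The families $(a_k)_{k<n}$ and $(a_{k+1}/\omega)_{k<n}$ have the same Gram matrix. So there is an orthogonal matrix $U$ with $\omega Ua_k=a_{k+1}$ for $k<n$. Let $\mathcal A$ have the graph

$$\big\{\big((I+U)z,\ c(I-U)z\big):z\in\mathbb R^d\big\}.$$

This graph is a subspace on which the two components are orthogonal, so $\mathcal A$ is monotone. It is maximal because $I+\mathcal A/c$ is onto. Since $\omega^ke_k=(I-\omega U)a_k$, the choice $z=\frac{c-\lambda}{2c}a_k$ gives the pair $(\xi_k,v_k)$. Thus (21) holds.

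**Case (b).** The construction is in the spirit of Drori and Taylor (2022). Set $\lambda=\mu$, $\beta=1/\sqrt\kappa$ and $\omega=1-\beta$, so that $\lambda=c\beta^2$. Let $\zeta=1/(1-\omega^2)$ and $\Gamma=c\beta\omega/(1+\omega)>0$. Direct computation gives

$$\langle v_j,\xi_k\rangle=\begin{cases}-\lambda(\zeta-\beta)\,\omega^{2k}<0,&j<k,\\[2pt] \big(c\beta(1-\beta)-\lambda(\zeta-\beta)\big)\,\omega^{2k}=\Gamma\omega^{2k+2},&j=k,\\[2pt] (c\beta-\lambda\zeta)\,\omega^{2j}=\Gamma\omega^{2j},&j>k.\end{cases}$$

Let $\psi(x)=\max\{0,\langle v_0,x\rangle,\dots,\langle v_{n-1},x\rangle\}$. At $\xi_k$, the maximum is attained by $v_k$. Hence $v_k\in\partial\psi(\xi_k)$, and clearly $0\in\partial\psi(0)$. Thus (21) holds. ∎

## Appendix C. Proofs for the Two Variants

### C.1 Proof of Theorem 2

Let $s_{i,k}=x_{k+1}-w_{i,k}$ and $S_k=(\sum_i\|s_{i,k}\|_i^2)^{1/2}$. Formula (16) does not depend on how the anchors or the reference curvature are chosen, so

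$$r_{k+1}=\sum_i(\lambda_i-c_{n-1-k})W_is_{i,k}.$$

**First step.** With $h=x_1-x_0$, we have $r_1=(Q-c_{n-1}I)h$. By (13), $c_{n-1}\|h\|^2\le-\langle r_0,h\rangle$. Hence

$$S_0=\|h\|\le\|r_0\|/c_{n-1}.$$

**Later steps.** Fix $1\le k\le n-1$. Write $c=c_{n-1-k}$, $h=x_{k+1}-x_k$ and

$$\delta_i=x_k-w_{i,k}=\frac{\lambda_i-c_{n-k}}{\lambda_i+c}\,s_{i,k-1}.$$

Then $r_k=\sum_i(\lambda_i+c)W_i\delta_i$ and $s_{i,k}=h+\delta_i$. Therefore

$$r_{k+1}-r_k-Qh=-c\sum_iW_i(h+2\delta_i).$$

By (13), $\sum_i\langle h+2\delta_i,h\rangle_i\le0$. Together with (15), this gives

$$S_k^2=\sum_i\|h+\delta_i\|_i^2\le\sum_i\|\delta_i\|_i^2=\Big(\frac{\sigma_{n-1-k}}{\sigma_{n-k}}\Big)^2S_{k-1}^2.$$

**Conclusion.** These inequalities telescope to $S_{n-1}/\sigma_0\le S_0/\sigma_{n-1}$. By (14) and (15),

$$\|r_n\|\le\frac{S_{n-1}}{\sigma_0}\le\frac{\|r_0\|}{\sigma_{n-1}c_{n-1}}=\frac{\|r_0\|}{T_n}.\qquad∎$$

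### C.2 Proof of Corollary 1

Since $\bar\lambda\in[\mu,L]$, some guess satisfies

$$\frac{\mu}{1+\eta}\le\hat\mu\le\mu,\qquad L\le\hat L\le(1+\eta)L.$$

By Proposition 1 and (11), a run with this guess is never aborted. Every guess that is tried therefore has $\hat L/\hat\mu=(1+\eta)^{p+p'}\le\kappa'$, and there are at most $K$ such guesses.

A run with $j$ accepted steps multiplies the norm of the residual by at most $2\kappa'(\rho')^j$, because its last accepted iterate passed the test (11). Each run spends at most one gradient on a rejected point. After $k$ evaluations, at least $k-K$ steps have thus been accepted, in at most $K$ runs. Multiplying the bounds of these runs proves the claim. ∎
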